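# Exact Consensus Conditions for Compounded-Order Multi-Agent Systems on Directed Networks with Unknown Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ integrators with individual Caputo orders in $(0,2)$, started at rest and coupled by the linear consensus protocol on a fixed digraph with a globally reachable node. Without delays, we determine exactly which orders give consensus on every such weighted digraph with no cycle longer than $m$. The condition is one explicit inequality in the $m$ largest orders, and it does not involve $n$. For equal orders it reads $\alpha<1+2/m$. For one fractional agent among first-order agents, the critical order is $1+(4+o(1))/\sqrt m$. The proof extends the Dmitriev–Dynkin and Kellogg–Stephens eigenvalue theorems from scalar to diagonal complex shifts of a Laplacian. With individual input delays satisfying $\tau_i(\gamma d_i)^{1/\alpha_i}\le c_i$, where $\gamma$ is the gain and $d_i$ the degree, we give a necessary and sufficient condition for consensus on all such digraphs with $n$ nodes, with no restriction on cycles.

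## 1. Introduction

Fractional derivatives describe processes with memory, such as motion in viscoelastic media [1]. The order of the derivative depends on the agent and on its surroundings, so a group of agents may contain several orders, some integer and some fractional. Yang, Guo, Zhu and Cao [2] call such groups compounded-order systems. They ask how the orders, the control gain and the delays must be related for consensus to hold on a directed network whose weights are not known in detail.

For first-order agents, the delay margin of an undirected network with a common delay was found in [3]. Local sufficient conditions such as $\gamma d_i\tau_i<1/2$ cover digraphs with different delays [4,5]. For a common fractional order and a common delay, the Laplacian eigenvalues decide consensus [6]. Single-loop networks of a common order are treated in [7].

Cao, Li, Ren and Chen [8] showed that $n$ agents of a common order $\alpha<1+2/n$ reach consensus on every digraph with a globally reachable node. Behind this bound is the eigenvalue sector of Dmitriev and Dynkin [9]. Kellogg and Stephens [10] showed that in this sector $n$ may be replaced by the length $m$ of the longest cycle. With different orders, however, the characteristic equation does not factor over the Laplacian eigenvalues. Phase analysis [11,12] allows different agents, but it compares the largest agent phase with the essential phase of the Laplacian. The essential phase is at least $\pi/2-\pi/m$ on a uniform ring of length $m$. For unknown weights, this test therefore certifies no more than $\max_i\alpha_i<1+2/m$.

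This paper finds the exact condition. Let $2>\alpha_1\ge\dots\ge\alpha_n>0$, and let the agents start at rest and have no delays. Consensus holds on every weighted digraph with a globally reachable node and no cycle longer than $m$ if and only if either $\alpha_1+\dots+\alpha_m\le4$, or

$$
\prod_{i\le m,\ \alpha_i>\mu}\frac{\sin(\pi\alpha_i/2)}{\sin(\pi\mu/2)}>1,\qquad\text{where }\mu\text{ solves }\sum_{i\le m}(\alpha_i-\mu)_+=4 .
$$

This is Theorem 2. It follows from Theorem 1, which describes the complex diagonal matrices $Z$ for which $L+Z$ is nonsingular for all Laplacians $L$ with no cycle longer than $m$. The main difficulty is that the cycles cannot be tested separately, because agents outside a cycle can destabilize it (Example 3). We show that $m$ agents always suffice to account for a singularity, wherever they are located.

Theorem 3 gives the exact joint condition on orders and delay bounds when all digraphs on $n$ nodes with a globally reachable node are allowed. One consequence is that the delay bound stated in [2, Theorem 1] does not hold for general digraphs (Remark 2).

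Section 2 recalls the fractional operators, and Section 3 states the problem and the lemmas. Section 4 proves the main results. Examples and conclusions follow in Sections 5 and 6.

## 2. Fractional Calculus

The fractional integral of order $p>0$ is

$$
I^pf(t)=\frac1{\Gamma(p)}\int_0^t(t-\xi)^{p-1}f(\xi)\,d\xi ,
$$

and $I^0$ is the identity. The Caputo derivative of order $\alpha\in(0,2)$ is $f^{(\alpha)}=I^{k-\alpha}f^{(k)}$ with $k=\lceil\alpha\rceil$ [1]. Throughout, systems start at rest, which means that $\dot f(0)=0$ when $\alpha>1$. The equation $f^{(\alpha)}=g$ is then understood as $f=f(0)+I^\alpha g$. Its Laplace transform is

$$
s^\alpha F(s)-s^{\alpha-1}f(0)=G(s).
$$

Powers of $s$ take their principal values. We write $j$ for the imaginary unit and $a_+=\max(a,0)$.

## 3. Problem statement

### 3.1. Networks and dynamics

Let $\mathcal G$ be a weighted digraph on $n\ge2$ nodes, with weights $a_{ik}\ge0$ and $a_{ii}=0$. If $a_{ik}>0$, there is an edge $i\to k$, and agent $i$ receives information from its neighbor $k$. Put $d_i=\sum_ka_{ik}$ and $L=\mathrm{diag}\{d_i\}-[a_{ik}]$. A node is *globally reachable* if every node has a directed path to it. The *circumference* of $\mathcal G$ is the length of its longest simple directed cycle, or $0$ if there is none.

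A *forest* is a spanning subgraph without cycles in which each node has at most one outgoing edge. Its *roots* are the nodes with no outgoing edge. Its weight $w(F)$ is the product of its edge weights. We use the following form of the matrix-tree theorem.

**Lemma 1** [13]. For $Z=\mathrm{diag}\{z_i\}$,

$$
\det(L+Z)=\sum_Fw(F)\prod_{r\text{ root of }F}z_r .
$$

The $(i,k)$ entry of $\mathrm{adj}(L+Z)\,Z$ is the same sum, restricted to the forests in which $i$ belongs to the tree with root $k$.

A *ring network on $S$*, where $|S|\ge2$, consists of one directed cycle through $S$ and one edge from each remaining node into $S$. It has a globally reachable node and circumference $|S|$. For such a network, $L+Z$ is singular whenever

$$
\prod_{i\in S}(1+z_i/d_i)=1. \tag{1}
$$

We use the model of [2], allowing each agent its own order $\alpha_i\in(0,2)$:

$$
x_i^{(\alpha_i)}(t)=u_i(t-\tau_i),\qquad u_i(t)=-\gamma\sum_ka_{ik}\,[x_i(t)-x_k(t)]\quad(t\ge0). \tag{2}
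$$

Here $\gamma>0$ and $\tau_i\ge0$. The protocol is switched on at time $0$, so $u_i(t)=0$ for $t<0$. The system *reaches consensus* if $x_i(t)-x_k(t)\to0$ for all $i,k$ and all $x(0)\in\mathbb R^n$. We write

$$
\beta_i=\pi\alpha_i/2,\qquad \beta=(\beta_1,\dots,\beta_n).
$$

The integral form of (2) is a contraction in an exponentially weighted supremum norm. Hence there is a unique continuous solution, and it is exponentially bounded. Its transform satisfies

$$
(L+Z(s))X(s)=Z(s)x(0)/s,\qquad Z(s)=\mathrm{diag}\{s^{\alpha_i}e^{s\tau_i}/\gamma\}. \tag{3}
$$

A *critical root* is a zero $s\ne0$ of $\det(L+Z(s))$ with $\mathrm{Re}\,s\ge0$. By conjugation, it suffices to look for critical roots with $0\le\arg s\le\pi/2$. The next lemma is the usual frequency-domain criterion. We prove it because $s=0$ is both a root and a branch point.

**Lemma 2.** Suppose $\mathcal G$ has a globally reachable node. Then (2) reaches consensus if and only if there is no critical root. If there is a root with positive real part, some difference $x_i-x_k$ is unbounded for some $x(0)$.

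**Proof.** Suppose there is no critical root, and put $M=(L+Z)^{-1}Z$. Let $R$ be the set of globally reachable nodes. No edge leaves $R$, so every forest has a root in $R$. Also, every node of $R$ is the root of a spanning tree. As $s\to0$, the leading terms in Lemma 1 are therefore the spanning trees rooted at the nodes of least order in $R$.

Hence, for some real vector $p$ and some $\varepsilon\in(0,1)$, we have $M(s)=\mathbf 1p^T+O(|s|^\varepsilon)$ near $0$, and $M(s)=I_n+O(|s|^{-\varepsilon})$ as $s\to\infty$ in $\mathrm{Re}\,s\ge0$. Put $x_\infty=\mathbf 1p^Tx(0)$. The transform of

$$
x(t)-x_\infty-e^{-t}(x(0)-x_\infty)
$$

is analytic in $\mathrm{Re}\,s\ge0$ except at $0$. It is $O(|s|^{\varepsilon-1})$ at $0$ and $O(|s|^{-1-\varepsilon})$ at infinity. The inversion integral can thus be moved to the imaginary axis, where it converges absolutely. The Riemann–Lebesgue lemma gives $x(t)\to x_\infty$.

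Conversely, let $s_0$ be a critical root, and let $y^T(L+Z(s_0))=0$ with $y\neq0$. Choose a real $x(0)$ with $y^TZ(s_0)x(0)\ne0$. Suppose $Lx(t)$ is bounded, with transform $V$. Then $X=x(0)/s-Z^{-1}V$ is analytic in $\mathrm{Re}\,s>0$, and (3) gives

$$
y^T(Z(s)-Z(s_0))X(s)=y^TZ(s)x(0)/s .
$$

If $\mathrm{Re}\,s_0>0$, setting $s=s_0$ gives a contradiction. If $\mathrm{Re}\,s_0=0$ and $Lx(t)\to0$, then $\eta V(s_0+\eta)\to0$ as $\eta\downarrow0$. Along $s=s_0+\eta$ the left side tends to zero and the right side does not. ∎

### 3.2. The phase condition

Let $2\le m\le n$ and $\theta\in(-\pi,\pi)^n$, and let $J$ index $m$ largest entries of $\theta$. If $\sum_{i\in J}(\theta_i)_+\le2\pi$, put $\Pi_m(\theta)=+\infty$. Otherwise define $\psi_*\in(0,\pi)$ and $\Pi_m(\theta)$ by

$$
\sum_{i\in J}(\theta_i-\psi_*)_+=2\pi,\qquad \Pi_m(\theta)=\prod_{i\in J,\ \theta_i>\psi_*}\frac{\sin\theta_i}{\sin\psi_*}. \tag{4}
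$$

The condition stated in the Introduction is $\Pi_m(\beta)>1$. It also has an additive form. For $\psi\in(0,\pi)$ and $b<\pi$, put

$$
\kappa_\psi(b)=\int_\psi^{\max(b,\psi)}(\cot\psi-\cot u)\,du\ \ge0 .
$$

**Lemma 3.** We have $\Pi_m(\theta)>1$ if and only if there is $\psi\in(0,\pi/2)$ with

$$
\sum_{i\in J}\kappa_\psi(\theta_i)<2\pi\cot\psi . \tag{5}
$$

In particular, the condition is preserved when entries of $\theta$ are decreased.

**Proof.** The right side of (5) minus the left side equals

$$
h(\psi)=\Big(2\pi-\sum_{i\in J}(\theta_i-\psi)_+\Big)\cot\psi+\sum_{i\in J,\ \theta_i>\psi}\log\frac{\sin\theta_i}{\sin\psi}.
$$

If $\sum_J(\theta_i)_+\le2\pi$, then $h(\psi)\to+\infty$ as $\psi\downarrow0$. Otherwise the formula

$$
h'(\psi)=\Big(\sum_{i\in J}(\theta_i-\psi)_+-2\pi\Big)\Big/\sin^2\psi
$$

shows that the maximum of $h$ on $(0,\pi)$ is $h(\psi_*)=\log\Pi_m(\theta)$. A positive maximum forces $\psi_*<\pi/2$, because the sine decreases on $[\pi/2,\pi)$. The last assertion holds because $\kappa_\psi$ is nondecreasing. ∎

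For $b\in(0,\pi)$, the ray $\{1+\rho e^{jb}:\rho>0\}$ consists of the points

$$
\frac{\sin b}{\sin(b-\delta)}\,e^{j\delta},\qquad0<\delta<b. \tag{6}
$$

**Lemma 4.** Let $S$ be nonempty and $\theta_i\in(0,\pi)$ for $i\in S$. If $\prod_{i\in S}(1+\rho_ie^{j\theta_i})\in(0,1]$ for some $\rho_i>0$, then this product equals $1$ for some choice of $\rho_i>0$.

**Proof.** Write the factors as in (6). Their arguments $\delta_i$ add up to a positive multiple of $2\pi$. Increase one argument $\delta_k$ towards $\theta_k$, and decrease the others proportionally so that the sum is fixed. The others remain positive since $\theta_k<\pi$.

The product remains real and positive. Factor $k$ tends to infinity in modulus, and every other factor has modulus at least $\sin\theta_i$. So the product passes through $1$. ∎

The last lemma says that a locally convex spiral lies on one side of its tangent. The function $\vartheta$ is the angle between the radius and the tangent.

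**Lemma 5.** Let $\vartheta$ map $\mathbb R$ into a compact subset of $(0,\pi)$, and suppose $y+\vartheta(y)$ is nondecreasing. Let $b=\vartheta(\phi)$, and let $w\in\mathbb C$ satisfy

$$
\mathrm{Im}\big(e^{-jb}(w-1)\big)\le0. \tag{7}
$$

Then $w\neq0$, and $w=|w|e^{j\delta}$ for a unique $\delta\in(b-\pi,b)$. Moreover

$$
\log|w|\ge\int_\phi^{\phi+\delta}\cot\vartheta(y)\,dy . \tag{8}
$$

Equality in (8) requires equality in (7), and also $\vartheta(y)=\phi+b-y$ for almost all $y$ between $\phi$ and $\phi+\delta$.

**Proof.** Condition (7) says that $|w|\sin(b-\arg w)\ge\sin b>0$. This determines $\delta$ and gives

$$
\log|w|\ge\log\frac{\sin b}{\sin(b-\delta)}=\int_\phi^{\phi+\delta}\cot(\phi+b-y)\,dy .
$$

We have $\vartheta(y)\ge\phi+b-y$ for $y>\phi$, and the reverse inequality for $y<\phi$. The cotangent decreases strictly on $(0,\pi)$. This gives (8) and the equality statement for either sign of $\delta$. ∎

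## 4. Exact consensus conditions for compounded-order multi-agent systems

### 4.1. Diagonal shifts of directed Laplacians

**Theorem 1.** Let $2\le m\le n$ and $Z=\mathrm{diag}\{z_i\}$, where $z_i=|z_i|e^{j\theta_i}\ne0$ and $\theta_i\in(-\pi,\pi)$. Then $L+Z$ is nonsingular for every weighted digraph of circumference at most $m$ if and only if

$$
\max_i\theta_i-\min_i\theta_i\le\pi,\qquad\Pi_m(\theta)>1,\qquad\Pi_m(-\theta)>1. \tag{9}
$$

If (9) fails, $L+Z$ is singular for a ring network of circumference at most $m$.

**Proof.** *Necessity.* If $\theta_i-\theta_k>\pi$, then $-1=d_i/z_i+d_k/z_k$ for some $d_i,d_k>0$. This is (1) for $S=\{i,k\}$.

If $\Pi_m(\theta)\le1$, let $S=\{i\in J:\theta_i>\psi_*\}$. By (4), $3\le|S|\le m$. The points (6) with $b=\theta_i$ and $\delta=\theta_i-\psi_*$, for $i\in S$, have product $\Pi_m(\theta)$. Take $\rho_i$ from Lemma 4. Then (1) holds with $d_i=|z_i|/\rho_i$. The case $\Pi_m(-\theta)\le1$ follows by conjugation.

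*Sufficiency.* Assume (9). After conjugating if necessary, $\min_i\theta_i\ge-\pi/2$. Put $\Theta=\max(\pi/2,\max_i\theta_i)$. Then $\Theta<\pi$, and $\Theta\le\theta_i+\pi$ for all $i$. Fix $\psi\in(0,\pi/2)$ satisfying (5).

Suppose $(L+Z)x=0$ with $x\ne0$. Let $U=\{i:x_i\ne0\}$, and write $x_i=|x_i|e^{j\phi_i}$ for $i\in U$. Then

$$
\sum_ka_{ik}\Big(\frac{x_k}{x_i}-1\Big)=z_i,\qquad i\in U. \tag{10}
$$

Let $\langle y\rangle\in[0,2\pi)$ be the remainder of $y$ modulo $2\pi$. For $B\subseteq U$ and $\sigma\in(0,\pi/2]$, define

$$
\vartheta_{B,\sigma}(y)=\max\Big(\{\sigma\}\cup\{\theta_i-\langle y-\phi_i\rangle:i\in B\}\Big),\qquad
E(B,\sigma)=\int_0^{2\pi}\cot\vartheta_{B,\sigma}(y)\,dy .
$$

Each $\vartheta_{B,\sigma}$ is $2\pi$-periodic and takes values in $[\sigma,\Theta]$. The function $y+\vartheta_{B,\sigma}(y)$ is a maximum of nondecreasing functions, so Lemma 5 applies to $\vartheta_{B,\sigma}$.

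*Step 1: selecting a cycle.* Fix $\sigma$, and put $\vartheta=\vartheta_{U,\sigma}$ and $b_i=\vartheta(\phi_i)$ for $i\in U$. Then $\theta_i\le b_i\le\Theta\le\theta_i+\pi$. By (10),

$$
\sum_ka_{ik}\,\mathrm{Im}\Big(e^{-jb_i}\Big(\frac{x_k}{x_i}-1\Big)\Big)=-|z_i|\sin(b_i-\theta_i)\le0 .
$$

If some term is negative, choose the corresponding neighbor $k=k(i)$. Otherwise all terms vanish and $b_i-\theta_i\in\{0,\pi\}$. In this second case the terms of (10) are collinear, so we can choose a neighbor $k(i)$ for which $x_{k(i)}/x_i-1$ is a positive multiple of $z_i$.

In both cases $w_i=x_{k(i)}/x_i$ satisfies (7) with $b=b_i$. In particular $k(i)\in U$. Let $\delta_i$ be the argument of $w_i$ given by Lemma 5.

Equality in (8) can hold only if $\delta_i>0$. Indeed, in the first case (8) is strict. In the second case, if $b_i=\theta_i$ then $\delta_i>0$. If $b_i=\theta_i+\pi$, then $\delta_i<0$ and $b_i=\Theta$. Thus $\phi_i+b_i-y>\Theta\ge\vartheta(y)$ for $y<\phi_i$, and (8) is again strict.

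The map $i\mapsto k(i)$ has a cycle $C$. It is a simple cycle of $\mathcal G$, so $|C|\le m$. Since $\prod_Cw_i=1$, we have $\sum_C\delta_i=2\pi q$ for an integer $q$. The integration intervals in (8) join end to end modulo $2\pi$. Summing (8) over $C$ gives

$$
0\ge q\,E(U,\sigma). \tag{11}
$$

If equality holds in (11), then $\delta_i>0$ for all $i\in C$, and so $q\ge1$. The intervals then cover a period, and on each of them $\vartheta$ agrees almost everywhere with a function of slope $-1$. Therefore equality also implies $\vartheta_{U,\sigma}>\sigma$ almost everywhere.

*Step 2: for $\sigma=\psi$ the cycle winds positively.* Suppose $E(U,\psi)>0$. We have $E(U,\pi/2)\le0$, and $E(U,\sigma)$ is continuous in $\sigma$. So $E(U,\sigma)=0$ for some $\sigma\in(\psi,\pi/2]$.

For this $\sigma$ equality holds in (11), so $\vartheta_{U,\sigma}>\sigma$ almost everywhere. Then $\vartheta_{U,\psi}=\vartheta_{U,\sigma}$ almost everywhere, and $E(U,\psi)=0$. This is a contradiction.

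Hence $E(U,\psi)\le0$. Apply Step 1 with $\sigma=\psi$, and keep the resulting $C$, $w_i$, $\delta_i$ and $q$. If (11) is strict, the sign of $E(U,\psi)$ gives $q\ge1$. If it is an equality, Step 1 gives $q\ge1$.

*Step 3: discarding all but $m$ agents.* For each $i\in C$ with $b_i>\psi$, choose an index of $U$ that attains the maximum defining $\vartheta_{U,\psi}(\phi_i)$. Let $B$ be the set of chosen indices, which need not lie on $C$. Then $|B|\le m$, and

$$
\vartheta_{B,\psi}(\phi_i)=b_i\qquad\text{for all }i\in C .
$$

Lemma 5 therefore applies to the same $w_i$ and $\delta_i$ with the function $\vartheta_{B,\psi}$. Summing over $C$ gives $0\ge qE(B,\psi)$, so $E(B,\psi)\le0$.

On the other hand, a maximum of nonnegative numbers is at most their sum. Hence

$$
\cot\psi-\cot\vartheta_{B,\psi}(y)\le\sum_{i\in B}\big(\cot\psi-\cot\vartheta_{\{i\},\psi}(y)\big).
$$

The $i$-th term has integral $\kappa_\psi(\theta_i)$ over a period. We obtain

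$$
2\pi\cot\psi\le2\pi\cot\psi-E(B,\psi)\le\sum_{i\in B}\kappa_\psi(\theta_i)\le\sum_{i\in J}\kappa_\psi(\theta_i),
$$

which contradicts (5). ∎

**Remark 1.** Real entries $z_i\le0$ were excluded only because they already give a singular matrix on an acyclic digraph with $d_i=-z_i$. For $Z=zI_n$, condition (9) becomes $|\arg z|<\pi/2+\pi/m$. This is the Laplacian form of the theorem of [10], and of [9] when $m=n$. Following a selected neighbor until a cycle closes is a standard device for eigenvalue bounds (see [14]). The new ingredient is the family $\vartheta_{B,\sigma}$, which controls the winding of the cycle and ensures that each agent is counted at most once.

### 4.2. Agents without delays

**Theorem 2.** Let $\alpha_i\in(0,2)$, $\tau_i=0$ and $2\le m\le n$.

(i) System (2) reaches consensus on every weighted digraph with a globally reachable node and circumference at most $m$ if and only if $\Pi_m(\beta)>1$.

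(ii) Suppose $\Pi_m(\beta)<1$. Take any digraph with a globally reachable node and a cycle of length $m$, and place $m$ agents of largest order on that cycle. Then there are positive weights on its edges for which some difference $x_i-x_k$ is unbounded for some $x(0)$.

**Proof.** (i) Suppose $\Pi_m(\beta)>1$, and let $s\ne0$ with $0\le\arg s\le\pi/2$. The entries of $Z(s)$ have arguments $\theta_i=\alpha_i\arg s\in[0,\beta_i]$. By Lemma 3 these satisfy (9). Theorem 1 excludes critical roots, and Lemma 2 gives consensus.

If $\Pi_m(\beta)\le1$, apply Theorem 1 to $Z(j)$. It gives a ring network with the critical root $s=j$.

(ii) Take $\psi_*$ from (4) with $\theta=\beta$. Put $S=\{i\in J:\beta_i>\psi_*\}$ and $\delta_i=\beta_i-\psi_*$. For $\nu<1$ close to $1$, we still have $\delta_i<\nu\beta_i$ and

$$
\prod_{i\in S}\frac{\sin\nu\beta_i}{\sin(\nu\beta_i-\delta_i)}<1 .
$$

By Lemma 4, there are $d_i>0$, $i\in S$, for which (1) holds at $s_0=e^{j\nu\pi/2}$.

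Let $C\supseteq S$ be the given cycle. Give the cycle edge leaving $i$ the weight $d_i$ if $i\in S$, and the weight $1/\varepsilon$ if $i\in C\setminus S$. Give every other edge the weight $\varepsilon$. Divide each row of $L+Z(s)$ indexed by $C$ by the weight of its cycle edge. As $\varepsilon\to0$, the determinant converges locally uniformly in $\mathrm{Re}\,s>0$ to

$$
\Big[\prod_{i\in S}(1+z_i(s)/d_i)-1\Big]\prod_{i\notin C}z_i(s).
$$

This function vanishes at $s_0$ but not identically. By Hurwitz's theorem, there is a root with positive real part for small $\varepsilon$. Lemma 2 completes the proof. ∎

**Corollary 1.** Let $4\le m\le n$ and $1\le p\le m$. Suppose $p$ agents have order $1+\varepsilon$, where $0<\varepsilon<1$, and the others have order $1$. The condition of Theorem 2(i) holds exactly when

$$
p\varepsilon<4\qquad\text{and}\qquad\cos^p\frac{\pi\varepsilon}2>\cos^m\frac{\pi(4-p\varepsilon)}{2m}. \tag{12}
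$$

Equivalently, $\varepsilon<\varepsilon_*(p,m)$, where, uniformly in $p$,

$$
\varepsilon_*(p,m)=\frac{4+o(1)}{p+\sqrt{pm}}\qquad(m\to\infty).
$$

**Proof.** If $p\varepsilon\ge4$, then $\psi_*\ge\pi/2$ and $\Pi_m(\beta)<1$. Otherwise $\psi_*=\frac\pi2\big(1-\frac{4-p\varepsilon}m\big)$, and (4) gives (12).

On $0\le\varepsilon\le\min(1,4/p)$, the left side of the cosine inequality decreases and the right side increases. Their order is opposite at the two ends, so they cross at a unique $\varepsilon_*$. The right side is at least $\cos^m(2\pi/m)$, which tends to $1$. Hence $\varepsilon_*\to0$. Taking logarithms gives $\sqrt{pm}\,\varepsilon_*=(1+o(1))(4-p\varepsilon_*)$. ∎

Theorem 1 also settles the corresponding question for a class of rational agents.

**Corollary 2.** Replace the dynamics of agent $i$ by the transfer function $Q_i(s)/s$. Suppose $Q_i$ is real rational, proper and stable, has no imaginary zeros, and satisfies $Q_i(0)>0$. For $2\le m\le n$, the following are equivalent.

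(a) On every weighted digraph with a globally reachable node and circumference at most $m$, the closed loop has a simple pole at $0$ and all other poles in $\mathrm{Re}\,s<0$.

(b) For every $\omega>0$, the numbers $j\omega/Q_i(j\omega)$ avoid the negative real axis, and their arguments satisfy (9).

**Proof.** Put $Q=\mathrm{diag}\{Q_i\}$. The characteristic polynomial is $\det(sI_n+\gamma Q(s)L)$ times the denominators of the $Q_i$. By Theorem 1 and Remark 1, (b) says exactly that it has no nonzero imaginary root for any of these digraphs. So (a) implies (b).

Assume (b), and replace $L$ by $\varepsilon L$ with $0<\varepsilon\le1$. The degree and the leading coefficient do not depend on $\varepsilon$. By Lemma 1, the root $0$ is always simple. So no root crosses the imaginary axis as $\varepsilon$ varies.

As $\varepsilon\to0$, there are $n-1$ roots $-\varepsilon\gamma\lambda+o(\varepsilon)$, where $\lambda$ runs over the nonzero eigenvalues of the Laplacian $Q(0)L$. The other nonzero roots tend to the poles of the $Q_i$. All of these lie in $\mathrm{Re}\,s<0$ for small $\varepsilon$, and hence also for $\varepsilon=1$. ∎

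### 4.3. Agents with delays

The bound in [2] restricts a dimensionless product of delay and gain. We give each agent its own bound $c_i\ge0$ of this kind:

$$
\tau_i\,(\gamma d_i)^{1/\alpha_i}\le c_i,\qquad i=1,\dots,n. \tag{13}
$$

**Theorem 3.** Let $\alpha_i\in(0,2)$, and put $\lambda_i(r)=1+r^{\alpha_i}e^{j(\beta_i+c_ir)}$. System (2) reaches consensus for every weighted digraph on $n$ nodes with a globally reachable node, and all delays satisfying (13), if and only if

$$
\prod_{i=1}^n\lambda_i(r_i)\notin[0,1]\qquad\text{for all }(r_1,\dots,r_n)\in[0,\infty)^n\setminus\{0\}. \tag{14}
$$

If (14) fails, consensus fails on a network in which each agent has at most one neighbor.

**Proof.** Suppose first that $\beta_i+c_i\ge\pi$ for some $i$. Then $r=(\pi-\beta_i)/c_i$ gives $\lambda_i(r)\in[0,1)$, so (14) fails. Choose a leader $k\ne i$ with no neighbors, and let every other agent listen only to $k$. Take $\gamma d_i=1$, $\tau_i=\pi-\beta_i$ and all other delays zero. Then (13) holds and $s=j$ is a critical root.

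From now on, assume $\beta_i+c_i<\pi$ for all $i$. Define the open set

$$
W_i=\{1+\rho e^{j\theta}:\ \rho>0,\ \ \beta_i+c_i\rho^{1/\alpha_i}<\theta<2\pi\}.
$$

It contains $[0,1)$. Its boundary in $\mathbb C\setminus[1,\infty)$ consists of points $\lambda_i(r)$ with $r>0$. We need two further properties.

(P1) If $\rho>0$ and $0\le\theta\le\beta_i+c_i\rho^{1/\alpha_i}$, then $1+\rho e^{j\theta}\notin W_i\cup\{1\}$. This holds because reducing $\theta$ modulo $2\pi$ does not increase it.

(P2) Let $T$ be a closed sector with vertex $1$ and opening less than $\pi$, and suppose $0\in T$. Then $(W_i\cap T)\cup\{1\}$ is convex.

To prove (P2), note that the directions of $T$ form a subinterval of $(0,2\pi)$. If $c_i=0$, the set is a sector. If $c_i>0$, then $W_i\cap T$ is the part of the convex sector $(T\setminus\{1\})\cap\{\theta>\beta_i\}$ on which

$$
\rho\,g(\theta)<1,\qquad g(\theta)=\big(c_i/(\theta-\beta_i)\big)^{\alpha_i}.
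$$

The Hessian of $\rho g(\theta)$ has eigenvalues $0$ and $(g+g'')/\rho>0$. So this part is convex, and by homogeneity it stays convex when the vertex is added.

Applying (P2) to the sector spanned by $0$ and a point of $W_i$ shows that $W_i$ is star-shaped with respect to $0$.

*Sufficiency.* We use the convex hull of a null vector, as in [9]. Suppose $s$ is a critical root with $0\le\arg s\le\pi/2$, and let $(L+Z(s))x=0$ with $x\neq0$. Let $K$ be the convex hull of $0,x_1,\dots,x_n$.

Let $x_i\ne0$ be an extreme point of $K$. By (10), $d_i>0$ and $1+z_i/d_i\in K/x_i$. Write $z_i/d_i=\rho e^{j\theta}$ with $\theta=\alpha_i\arg s+\tau_i\,\mathrm{Im}\,s$. Since $\rho\ge|s|^{\alpha_i}/(\gamma d_i)$, condition (13) gives

$$
0\le\theta\le\beta_i+\tau_i|s|\le\beta_i+c_i\rho^{1/\alpha_i}.
$$

By (P1), the polygon $K/x_i$ is not contained in $W_i\cup\{1\}$. This polygon contains $0$ and has $1$ as an extreme point, so it lies in a sector as in (P2). Hence one of its extreme points lies outside $W_i\cup\{1\}$.

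This extreme point is not $0$, so it has the form $x_k/x_i$. It does not lie on $[0,\infty)$. The segment joining it to $0$ must therefore meet the boundary of $W_i$ in $\mathbb C\setminus[1,\infty)$. Thus

$$
\lambda_i(r_i)=\xi_i\,x_k/x_i\qquad\text{for some }r_i>0,\ \xi_i\in(0,1].
$$

The point $x_k$ is again a nonzero extreme point of $K$. Repeat the choice until a cycle of indices appears, and set $r_i=0$ off this cycle. Then $\prod_i\lambda_i(r_i)$ equals the product of the $\xi_i$ over the cycle, which lies in $(0,1]$. So (14) excludes critical roots, and Lemma 2 gives consensus.

*Necessity.* Call $w=1+\rho e^{j\theta}$ *realizable* for agent $i$ if $\rho>0$ and $\beta_i\le\theta\le\beta_i+c_i\rho^{1/\alpha_i}$. In that case, $\gamma d_i=1/\rho$ and $\tau_i=\theta-\beta_i$ satisfy (13) and give $w=1+z_i(j)/d_i$. By (1), it suffices to find realizable points with product $1$ for a set $S$ of at least two agents.

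Take $(r_1,\dots,r_n)$ violating (14). By (P1), no factor with $r_i>0$ lies in $[0,1]$. Discard the factors in $[1,\infty)$, and let $S$ index the rest. Their product lies in $(0,1]$, and $|S|\ge2$. Their arguments $\delta_i\in(0,2\pi)$ add up to a multiple of $2\pi$.

Consider the ray $\{\xi e^{j\delta_i}:\xi\ge0\}$. The set $W_i$ occupies an initial interval $0\le\xi<l_i$, where $0<l_i\le|\lambda_i(r_i)|$. Put

$$
h_i=\frac{\sin\beta_i}{\sin(\beta_i-\delta_i)}\ \text{ if }\delta_i<\beta_i,\qquad h_i=\infty\ \text{ otherwise}.
$$

The argument of $\xi e^{j\delta_i}-1$, taken in $(0,2\pi)$, is at least $\beta_i$ exactly when $\xi\le h_i$. Hence $l_i\le h_i$, and every finite $\xi\in[l_i,h_i]$ gives a realizable point.

We have $\prod_Sl_i\le1$. If $\prod_Sh_i\ge1$, we can choose $\xi_i\in[l_i,h_i]$ with product $1$. Otherwise the points $h_ie^{j\delta_i}$ lie on the rays $1+\rho e^{j\beta_i}$ and have product in $(0,1)$. All points of these rays are realizable, so Lemma 4 gives the required points.

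In both cases a ring network on $S$, with zero delays outside $S$, has the critical root $s=j$. ∎

**Corollary 3.** Let all $n$ agents have order $1$. Consensus holds for every weighted digraph with a globally reachable node, and all delays with $\gamma d_i\tau_i\le c$, if and only if

$$
c<\frac{\pi/n}{2\sin(\pi/n)}. \tag{15}
$$

**Proof.** Put $\eta_0=\pi/n$. Consider the uniform ring of length $n$ with $\gamma d_i=1$ and $\tau_i=\eta_0/(2\sin\eta_0)$. At $s=2j\sin\eta_0$, every factor in (1) equals $e^{2j\eta_0}$. So (15) is necessary.

Suppose (15) holds and consensus fails. Since $c<\pi/2$, the proof of Theorem 3 gives $q\le n$ realizable points $1+\zeta_i$ with product $1$. Here $\zeta_i=j\rho_ie^{j\eta_i}$ and $0\le\eta_i\le c\rho_i$. We apply a convexity argument of the type used in [5].

Define a $q$-periodic sequence by $y_1=1$ and $y_{i+1}=(1+\zeta_i)y_i$, and put $e_i=y_{i+1}-y_i$. Consider

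$$
v=\frac{\sum_i|e_i|^2(-1/\zeta_i)}{\sum_i|e_i|^2}=-\frac{\sum_iy_i\bar e_i}{\sum_i|e_i|^2}.
$$

By the discrete Fourier expansion of $y$, the number $v$ is a convex combination of the points $1/(1-\omega)$ with $\omega^q=1$, $\omega\ne1$. Hence $\mathrm{Re}\,v=\frac12$ and $\mathrm{Im}\,v\le\frac12\cot\eta_0$.

Let $\nu=\eta_0-\arctan\eta_0$. The tangent to $\sin(\eta-\nu)$ at $\eta_0$ passes through the origin. It lies above the graph on $[0,\nu]$ by sign and on $[\nu,\nu+\pi/2]$ by concavity. Beyond $\nu+\pi/2$ it is at least $1$. So $\sin(\eta-\nu)\le\eta\sin(\eta_0-\nu)/\eta_0$ for all $\eta\ge0$.

Since $\mathrm{Re}(-e^{j\nu}/\zeta_i)=\sin(\eta_i-\nu)/\rho_i$, we get

$$
\frac{\sin(\eta_0-\nu)}{2\sin\eta_0}\le\mathrm{Re}(e^{j\nu}v)\le c\,\frac{\sin(\eta_0-\nu)}{\eta_0}.
$$

This contradicts (15). ∎

When the cycles are short, Theorem 1 gives a sufficient delay bound that does not depend on $n$.

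**Corollary 4.** Suppose $\mathcal G$ has a globally reachable node and circumference at most $m$, where $2\le m\le n$. Put $\Omega=\max_i(2\gamma d_i)^{1/\alpha_i}$ and $\tilde\beta_i=\beta_i+\Omega\tau_i$. If all $\tilde\beta_i<\pi$ and $\Pi_m(\tilde\beta)>1$, then (2) reaches consensus.

**Proof.** Let $s$ be a critical root with $0\le\arg s\le\pi/2$. At an entry of largest modulus of a null vector, (10) gives $|z_i|\le2d_i$. Hence $|s|\le\Omega$, and each $z_k(s)$ has argument in $[0,\tilde\beta_k]$. This contradicts Lemma 3 and Theorem 1. ∎

**Remark 2.** Theorem 1 of [2] concerns the orders $1$ and $\alpha\le1$. It asserts consensus on every digraph with a globally reachable node when $\tau_i<\pi/(2(2\gamma\bar d)^{1/\alpha})$, where $\bar d=\max_id_i$. For $\alpha=1$ this allows $\gamma\bar d\tau_i<\pi/4\approx0.785$. However, the three-node ring in the proof of Corollary 3 already fails at $\pi/(3\sqrt3)\approx0.605$. The argument in [2] tests the Gerschgorin discs only at the phase crossover frequency, which is not the worst frequency. Since $\Pi_2=+\infty$, Corollary 4 shows that the bound of [2] is valid when the circumference is at most $2$ and $2\gamma\bar d\ge1$.

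## 5. Examples

In these examples $\gamma=1$, there are no delays, and every digraph has a globally reachable node.

**Example 1.** Take one fractional agent among first-order agents. Solving (12) with $p=1$ gives the following critical orders, rounded to two decimals.

| Circumference bound $m$ | 4 | 10 | 100 |
|---|---|---|---|
| Common-order bound $1+2/m$ | 1.50 | 1.20 | 1.02 |
| Exact critical order | 1.99 | 1.82 | 1.35 |

**Example 2.** Take $p$ agents of order $3/2$ and any number of agents of order at most $1/2$. For $\psi=\pi/4$, each agent of the first kind contributes $\pi/2$ to (5), and the others contribute nothing. The right side of (5) is $2\pi$. So for $p\le3$, consensus holds on every weighted digraph, whatever its size. For $p=4$, it fails on a ring network with equal weights through these four agents.

**Example 3.** Let three first-order agents form a directed triangle. Attach to each of them, by a pair of opposite edges, a leaf of order $\alpha\in(1,2)$. Every cycle of this digraph, taken alone, reaches consensus for all weights. The circumference is $3$, so Theorem 2 gives consensus of the whole network for all weights when $\alpha<5/3$.

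Now give weight $h$ to the triangle edges, $h^2$ to the edges entering the leaves, and $h$ to the edges leaving them. A null vector with entries $1,e^{2\pi j/3},e^{4\pi j/3}$ on the triangle exists when

$$
\frac sh+\frac{hs^\alpha}{h+s^\alpha}=e^{2\pi j/3}-1 .
$$

As $h\to\infty$, this equation tends to $s^\alpha=\sqrt3\,e^{5\pi j/6}$. For $\alpha>5/3$, the limit has a root with positive real part. By Hurwitz's theorem the network is unstable for large $h$. The threshold $5/3$ is thus set by three agents of which no two lie on a common cycle.

## 6. Conclusions

For delay-free integrators with orders in $(0,2)$, consensus on all weighted digraphs with a globally reachable node and circumference at most $m$ is decided by one inequality in the $m$ largest orders. The underlying matrix theorem depends only on the phases of the diagonal entries, so it also applies to other scalar agents. With input delays and unrestricted cycles, the exact condition is that a product of $n$ curves, one for each agent, avoids the segment $[0,1]$. In both settings, a failure can always be exhibited on a network in which each agent has at most one neighbor.

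Two questions remain. For a prescribed digraph whose highest-order agents do not lie on a longest cycle, Theorem 2 gives only a sufficient condition. For delays combined with a bound on the circumference, Corollary 4 is also only sufficient.
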